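\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\kk}{\Bbbk}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\alg}{\mathrm{alg}}

\begin{document}

\title{One Measurement Detects Synchronization of Power Systems with Generic Set Points and Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A power system is commonly judged to have survived a disturbance when its frequencies and voltages settle. The theory of augmented synchronization justifies this rule when every bus is observed and the solution is non-degenerate. We show that, generically, one scalar signal is enough. We consider structure-preserving models with swing equations, first-order voltage dynamics and trigonometric-polynomial network equations, which may include losses and constant-power loads. Under connectivity and rank conditions that can be checked on one Jacobian, and for almost all set points and damping rates, we prove that every solution either is a synchronous steady state or satisfies no algebraic relation at all. Hence, if any nonconstant algebraic quantity, such as the frequency at one bus, converges along a solution that stays in a compact set of regular states, then the whole system synchronizes. Under the same assumptions, a finite record of that quantity bounds the departure from steady operation, and the region of attraction of a stable steady state is not semialgebraic unless it contains every non-steady state. A three-machine example shows that genericity cannot be dropped.
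\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} transient stability of a power system is a property of all its states \cite{kundur}, but it is assessed from the few that can be measured. In practice, settled frequencies and voltages are taken as evidence that the rotor angles, fluxes and controller states have settled too. Whether this inference is valid is a global question. The motions that it must exclude, such as pole slipping and sustained oscillation, are far from any equilibrium, and a lossy network has no known general energy function to constrain them.

Yang, Liu, Liu and Hill \cite{yang} formalized the question. They call the settling of all bus phases and voltage magnitudes \emph{augmented synchronization}, and call a solution \emph{AS-detectable} if this settling forces it to approach the equilibrium set. They give sufficient conditions and conjecture that the property is common in power systems. Their argument recovers the motion of the devices by inverting the network equations. It therefore observes every bus and needs a rank condition, called non-degeneracy, along the solution. Later work \cite{yang26} develops decentralized stability certificates for equilibrium sets, and global observers for lossy systems are available when every generator is measured \cite{bobtsov}.

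Inversion is of no help when most buses are unobserved. The unobserved machines could move so that their effects cancel at the sensor, and one has to decide whether the dynamics can maintain such a cancellation. Linear theory suggests that they can, since in dimension three or more every mode is invisible to some linear output.

General results on observation from one signal rely on freedom that a power system does not have. The embedding theorems of Takens \cite{takens} and Aeyels \cite{aeyels} perturb the output function. Joly \cite{joly} shows that one cell of a network reveals convergence of the whole, for interactions that are generic among all smooth ones compatible with the graph. In algebraic dynamics, Jouanolou \cite{jouanolou}, Coutinho and Pereira \cite{cp} and Jaoui \cite{jaoui} exclude invariant algebraic varieties for systems that are generic among all those of a given degree. In a power system the sensor is prescribed and Kirchhoff's laws fix the coupling, so these results do not apply.

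Here we keep the coupling fixed and vary only the set point and the damping rate of each device state. For the model of Section~II, under a connectivity and rank assumption, and for almost all values of these parameters, our contributions are the following.
\begin{itemize}
\item We prove that along every solution other than a synchronous steady state, the rotor phasors and the remaining states are algebraically independent functions of time (Theorem~\ref{th:main}). No solution is excepted.
\item We deduce that convergence of \emph{any one} nonconstant algebraic measurement implies convergence of all states, for every solution that stays in a compact set of regular states (Theorem~\ref{th:detect}). In this setting the conjecture of \cite{yang} holds without non-degeneracy, and with one signal in place of two per bus.
\item We bound the departure from steady operation by a finite record of the measurement, and show that no nontrivial region of attraction is semialgebraic. For the classical model we also show that small-signal observability at one stable operating point implies global observability, provided the measured value distinguishes that point from the other steady states (Theorems~\ref{th:window}--\ref{th:observe}).
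\end{itemize}

The proof studies a limit in which the devices decouple, in the spirit of Poincar\'e's method for excluding first integrals \cite{poincare}. The limit is taken with Rees valuations \cite{hs} and analyzed with Ax's theorem \cite{ax} and a pole-order argument of the kind used for integration in finite terms \cite{rosenlicht}. What makes it work is that the number of generic parameters matches the largest number of first integrals that the decoupled system can have.

Section~II sets up the model. Section~III proves the dichotomy and the detectability theorem. Section~IV treats finite records and regions of attraction, Section~V gives examples, and Section~VI concludes.

\emph{Notations}: $\jj$ is the imaginary unit. For fields $E\subset E'$, $\td(E'/E)$ is the transcendence degree, and $E^{\alg}$ is the algebraic closure of $E$. Angles are taken modulo $2\pi$. A set is semialgebraic if it is so when each angle is replaced by its cosine and sine; we use the standard properties of such sets \cite{bcr}.

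\section{Problem Formulation}
\subsection{Structure-Preserving Model}
There are $n$ machines with rotor angles $\delta_i$, and $q$ further states $\xi_k$. The indices $1,\dots,q$ are partitioned into nonempty sets $I_1,\dots,I_n$ and a possibly empty set $J$ of size $m$. Write $e=(\xi_k)_{k\in J}$, and let $z=(\theta,V)$ collect the bus phases and voltage magnitudes. The model is
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\delta_i&=\omega_i:=\textstyle\sum_{k\in I_i}\xi_k,\\
\dot\xi_k&=p_k-d_k\xi_k+F_k(\delta,e,z),\\
0&=g(\delta,e,z),
\end{align}
\end{subequations}
where $F$ and $g$ are real polynomials in $e$, $V$ and the sines and cosines of $\delta$ and $\theta$, and $g$ has as many components as $z$. We allow $z$ and $g$ to be absent. We call $p_k$ the set points and $d_k$ the damping rates.

If $I_i$ has one element, machine $i$ obeys the usual swing equation. Larger sets accommodate governors. The vector $e$ holds internal voltages and exciter states. The power flow equations, with arbitrary line admittances and with constant impedance, current and power loads, have the form required of $g$. Section~V gives details.

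Fix a connected component $\mathcal N$ of the regular set
\[
\{(\delta,e,z)\mid g=0,\ \det(\partial g/\partial z)\neq0\}.
\]
It is an analytic manifold with local coordinates $(\delta,e)$, and partial derivatives of $F$ are taken in these coordinates. We say that $F_k$ \emph{depends on} a coordinate if the partial derivative is not identically zero on $\mathcal N$. The state space is $\mathcal D=\mathcal N\times\rr^{q-m}$, with points $x=(\delta,\xi,z)$. All solutions below lie in $\mathcal D$.

The system is \emph{rotation invariant} if $F$ and $g$ are unchanged when the same constant is added to all entries of $\delta$ and $\theta$. A system with an infinite bus is typically not.

\begin{assumption}[Coupling]\label{as:1}\leavevmode
\begin{enumerate}
\item Every $F_k$ depends on some angle $\delta_i$.
\item The graph on the machines, with an edge $i\to l$ when some $F_k$ with $k\in I_l$ depends on $\delta_i$, is strongly connected.
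\item Each $k_0\in J$ starts a chain $k_0,\dots,k_r$ with $k_r\notin J$ in which $F_{k_{u+1}}$ depends on $e_{k_u}$ for $0\le u<r$.
\item At some point of $\mathcal N$, the matrix $\partial F/\partial\delta$ has rank $n-1$ if the system is rotation invariant, and rank $n$ otherwise.
\end{enumerate}
\end{assumption}

All four conditions can be certified from the Jacobian of $F$ at one point. Let $\kk\subset\cc$ be the algebraic closure of the field generated by the coefficients of $F$ and $g$.

\begin{assumption}[Genericity]\label{as:2}
The $2q$ numbers $p_k,d_k$ are algebraically independent over $\kk$.
\end{assumption}

Since $\kk$ is countable, for any $F$ and $g$ this excludes only a set of $(p,d)$ of Lebesgue measure zero.

\subsection{Steady States and Measurements}
Put $\omega_0=\omega_1$ if the system is rotation invariant, and $\omega_0=0$ otherwise. With $\dot\xi$ given by \eqref{eq:sys}, define
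\begin{equation}\label{eq:mis}
\Psi(x)=\|\dot\xi\|^2+\sum_{i=1}^n(\omega_i-\omega_0)^2,\qquad \mathcal E=\Psi^{-1}(0).
\end{equation}
Points of $\mathcal E$ are the \emph{synchronous steady states}, that is, the equilibria in a uniformly rotating frame. The set $\mathcal E$ is invariant. The words ``up to rotation'' are to be ignored for systems that are not rotation invariant.

Let $s_i=\exp(\jj\delta_i)$ be the rotor phasors.

\begin{definition}
A \emph{measurement} is a real-analytic function on $\mathcal D$ that is algebraic over $\cc(s,\xi)$.
\end{definition}

A nonsingular solution of a square polynomial system is algebraic over the field of its coefficients. Hence $V$ and $\exp(\jj\theta)$ are algebraic over $\kk(s,e)$. Time derivatives of measurements along \eqref{eq:sys} are again measurements. Thus rotor speeds, voltage magnitudes, line flows and bus frequencies $\dot\theta_b$ are all measurements. The frequency $\dot\theta_b$ is nonconstant whenever $\theta_b$ depends on some $\delta_i$, which is automatic under rotation invariance.

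\begin{lemma}\label{le:zero}
Let $E\subset\cc$ be a field, and let $\eta\not\equiv0$ be analytic on $\mathcal D$ and algebraic over $E(s,\xi)$. If $\eta$ vanishes along a solution, then $s(t),\xi(t)$ are algebraically dependent over $E$. The same holds with $\mathcal N$ and $e$ in place of $\mathcal D$ and $\xi$.
\end{lemma}
\begin{proof}
Take a polynomial equation for $\eta$ of least degree with coefficients in $E[s,\xi]$. Analytic functions on a connected manifold have no zero divisors, so its constant term is a nonzero polynomial. That polynomial vanishes wherever $\eta$ does.
\end{proof}

\subsection{Problem Statement}
\begin{problem}
Which measurements $h$ have the property that convergence of $h(x(t))$ forces $x(t)\to\mathcal E$?
\end{problem}
\begin{problem}
What does a finite record of $h$ reveal, and can a region of attraction be described exactly by algebraic inequalities?
\end{problem}

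Section~III addresses the first problem and Section~IV the second.

\section{Why One Measurement Suffices}
\subsection{A Dichotomy and Its Consequence}
\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. For any solution of \eqref{eq:sys} on any open time interval, either the solution lies in $\mathcal E$, or the $n+q$ functions
\[
s_1(t),\dots,s_n(t),\ \xi_1(t),\dots,\xi_q(t)
\]
are algebraically independent over $\cc$. In the second case, no nonconstant measurement is constant along the solution.
\end{theorem}

The last sentence follows from Lemma~\ref{le:zero}. The rest is proved in Sections~III-B to III-D. We first derive the answer to Problem~1.

\begin{lemma}\label{le:finite}
Under Assumption~\ref{as:2}, $\mathcal E$ is finite up to rotation.
\end{lemma}
\begin{proof}
In the rotation-invariant case normalize $\delta_1=0$. Let $u$ be the tuple $(\omega_0,s_2,\dots,s_n,e)$ in that case and $(s,e)$ otherwise. At a steady state, the $n+m$ numbers
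\[
\sum_{k\in I_i}\frac{p_k}{d_k}=\omega_0-\sum_{k\in I_i}\frac{F_k}{d_k},\qquad p_l=d_le_l-F_l\quad(l\in J)
\]
are algebraic over $\kk(d,u)$ and independent over $\kk(d)$. Since $u$ has $n+m$ entries, it is algebraic over the countable field $\kk(p,d)$. So are $V$, $\exp(\jj\theta)$ and $\xi_k=(p_k+F_k)/d_k$. A countable semialgebraic set is finite.
\end{proof}

\begin{theorem}\label{th:detect}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $x(t)$, $t\ge0$, be a solution that stays in a compact subset of $\mathcal D$. Each of the following implies that $x(t)$ converges, up to rotation, to a single synchronous steady state:
\begin{enumerate}
\item $\eta(x(t))\to0$ for some measurement $\eta\not\equiv0$;
\item $h(x(t))$ converges for some nonconstant measurement $h$;
\item $\frac{d}{dt}h(x(t))\to0$ for some nonconstant measurement $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
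The $\omega$-limit set of the solution is nonempty, compact, connected and invariant, and it attracts the solution. In case 1), $\eta$ vanishes on it. By Theorem~\ref{th:main} and Lemma~\ref{le:zero}, every solution in the limit set lies in $\mathcal E$. By Lemma~\ref{le:finite} the limit set is one steady state up to rotation.

In case 2), take $\eta=h-\lim h(x(t))$. In case 3), take $\eta=\dot h$. It is not identically zero, since $h$ is not constant along any solution outside $\mathcal E$.
\end{proof}

\begin{remark}
Compactness allows pole slipping, because angles are taken modulo $2\pi$. It excludes unbounded states and approach to the impasse surface $\det(\partial g/\partial z)=0$. If all $d_k>0$, it suffices that $(\delta,e,z)$ stay in a compact subset of $\mathcal N$.
\end{remark}

\begin{remark}\label{re:open}
For a fixed sensor the conclusion is robust. Let $h$ be nonconstant and belong to the ring generated by $\xi$, $V$, the sines and cosines of the angles, and $\det(\partial g/\partial z)^{-1}$. Adjoin $p,d$ to this ring as variables. The ideal of $\dot h,\ddot h,\dots$ is finitely generated. Hence the set of $(p,d)$ for which $h$ is constant along some solution outside $\mathcal E$ is semialgebraic. It has measure zero by Theorem~\ref{th:main}, so it lies in an algebraic hypersurface. For every $(p,d)$ off that hypersurface, the proof above shows that 2) or 3) implies $x(t)\to\mathcal E$.
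\end{remark}

\subsection{Decoupling the Devices}
Until the end of Section~III, Assumptions~\ref{as:1} and~\ref{as:2} are in force and one solution is fixed. It is analytic, and we regard all variables as meromorphic functions of $t$. Put $a=\dot\xi$ and
\[
A=\kk(s,e,\exp(\jj\theta),V),\qquad K=A(\omega,a,d).
\]
The field $A$ is algebraic over $\kk(s,e)$ and contains every $F_k$. By implicit differentiation, each $f\in A$ satisfies
\begin{equation}\label{eq:chain}
\dot f=\sum_{i=1}^n f_i\,\omega_i+\sum_{l\in J}\tilde f_l\,a_l,\qquad f_i,\tilde f_l\in A,
\end{equation}
and the same holds with $A^{\alg}$ in place of $A$. Moreover,
\begin{equation}\label{eq:a}
\dot\omega_i=\sum_{k\in I_i}a_k,\qquad \dot a_k=-d_ka_k+\dot F_k .
\end{equation}
So $K$ is a differential field. Its field of constants $K_0=K\cap\cc$ contains all $d_k$, the numbers $p_l=a_l+d_le_l-F_l$ for $l\in J$, and the numbers
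\[
\sum_{k\in I_i}\frac{p_k}{d_k}=\omega_i+\sum_{k\in I_i}\frac{a_k-F_k}{d_k}.
\]
Consequently
\begin{equation}\label{eq:count}
\td(K_0/\kk)\ge N:=n+m+q .
\end{equation}

Let $\rho=\td(K/K_0)$. By the Wronskian criterion, $K$ and $\cc$ are linearly disjoint over $K_0$. Their compositum is algebraic over $\cc(s,\xi)$, so
\begin{equation}\label{eq:rho}
\rho\le\td(\cc(s,\xi)/\cc).
\end{equation}
Our goal is to show that $\rho\ge n+q$ unless the solution is steady.

We now let speeds, accelerations and damping rates tend to infinity while the elements of $A$ stay fixed. Adjoin a transcendental constant $\lambda$, and put
\[
\mathbf K=K(\lambda)^{\alg},\qquad \mathbf C=K_0(\lambda)^{\alg},\qquad \Delta=\lambda\tfrac{d}{dt}.
\]
Let $w_k=1$ for $k\in J$ and $w_k=2$ otherwise, and define
\[
S=A[\lambda,\ \lambda\omega_i,\ \lambda d_k,\ \lambda^{w_k}a_k]\subset K[\lambda],
\]
where $i$ and $k$ range over all indices. By \eqref{eq:chain} and \eqref{eq:a}, $\Delta S\subset S$.

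The normalization $\tilde S$ of $S$ is a finitely generated $A$-algebra contained in $K[\lambda]$. So $\lambda$ is not a unit of $\tilde S$, and it lies in at least one height-one prime. Each such prime defines a valuation $\nu$ of $K(\lambda)$. We normalize it by $\nu(\lambda)=1$, extend it to $\mathbf K$, and call it a \emph{scaling valuation}. Let $\mathcal O$ be its valuation ring, $L$ its residue field, and $[y]$ the residue of $y\in\mathcal O$. Since $\nu$ is trivial on $A^{\alg}$, we identify $A^{\alg}$ with its image in $L$. Write
\[
\bar\omega_i=[\lambda\omega_i],\qquad \bar d_k=[\lambda d_k],\qquad \bar a_k=[\lambda^{w_k}a_k].
\]

\begin{lemma}\label{le:val}
The scaling valuations have the following properties.
\begin{enumerate}
\item $L=A(\bar\omega,\bar a,\bar d)^{\alg}$ and $\td(L/\kk)=\td(K/\kk)$.
\item If the residues of $u_1,\dots,u_r\in\mathcal O$ form a transcendence basis of $L/\kk$, then every $Y\in\mathbf K$ has a Puiseux expansion $\sum Y_\sigma\lambda^\sigma$ of order $\nu(Y)$ with coefficients in $\kk(u)^{\alg}$. The residue map identifies $\kk(u)^{\alg}$ with $L$.
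\item $\Delta$ induces a derivation $\DD$ of $L$, with
\begin{equation}\label{eq:limit}
\begin{gathered}
\DD s_i=\jj\bar\omega_is_i,\quad \DD\bar\omega_i=\textstyle\sum_{k\in I_i}\bar a_k,\quad \DD e_l=\bar a_l,\\
\DD\bar a_k=-\bar d_k\bar a_k,\qquad \DD\bar d_k=0 .
\end{gathered}
\end{equation}
\item If $\nu(a_k)\ge0$ for every scaling valuation, then $a_k\in A^{\alg}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1) holds because $\tilde S$ is integral over $S$, and the quotient by a height-one prime lowers the transcendence degree by one.

For 2), $(u,\lambda)$ is a transcendence basis of $\mathbf K/\kk$, and $\nu$ restricts to the order in $\lambda$ on $\kk(u,\lambda)$. Every extension of that valuation to $\mathbf K$ comes from an embedding in the algebraically closed field of Puiseux series over $\kk(u)^{\alg}$.

For 3), choose the $u_i$ in $S$. Then $\Delta=\sum(\Delta u_i)\,\partial/\partial u_i$ with $\Delta u_i\in\mathcal O$, and $\partial/\partial u_i$ acts on the expansions coefficientwise. Hence $\nu(\Delta Y)\ge\nu(Y)$ for all $Y$, and $\Delta$ descends to $L$. Taking residues in \eqref{eq:a} and in $\dot s_i=\jj\omega_is_i$, $\dot e_l=a_l$ gives \eqref{eq:limit}.

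In 4), $a_k\in\tilde S[1/\lambda]$ has no pole at any height-one prime of $\tilde S$, so it is integral over $S$. Set $\lambda=0$ in an equation of integral dependence.
\end{proof}

The coupling $F$ has disappeared from \eqref{eq:limit}, and that system can be integrated by exponentials. We use the following result.

\emph{Ax's theorem} \cite[Theorem 3]{ax}. Let $E$ be a differential field of characteristic zero with derivation $\DD$ and constants $C$. Let $x_1,\dots,x_\ell\in E$, $\ell\ge1$, be $\mathbb Q$-linearly independent modulo $C$, and let nonzero $y_i\in E$ satisfy $\DD y_i/y_i=\DD x_i$. Then $\td(C(x,y)/C)\ge\ell+1$.

For a scaling valuation $\nu$, define
\[
\Phi=\{k\mid\nu(a_k)<0\}.
\]
Let $\Lambda\subset L$ be the $\mathbb Q$-span of all $\jj\bar\omega_i$ and of the $\bar d_k$ with $k\in\Phi$. Choose a basis $\mathcal B_\Lambda$ of $\Lambda$ among these generators, and let $\ell=\dim\Lambda$. Let $C$ be the field of constants of $(L,\DD)$.

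\begin{lemma}\label{le:rigid}
For every scaling valuation:
\begin{enumerate}
\item $\ell\le\rho$, and $C$ is the residue field of $\mathbf C$;
\item no element of $L$ has a nonzero constant derivative;
\item the elements
\[
s,\quad e,\quad \bar a_k\ (k\in\Phi),\quad \bar d_k\ (k\notin\Phi),\quad \mathcal B_\Lambda
\]
form a transcendence basis $\mathcal B$ of $L/\kk$;
\item $\bar d_k\neq0$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar C\subset C$ be the residue field of $\mathbf C$; it is algebraically closed. Elements with algebraically independent residues are algebraically independent, so $\td(L/\bar C)\le\td(\mathbf K/\mathbf C)=\rho$. By Lemma~\ref{le:val} and \eqref{eq:count},
\[
\td(\bar C/\kk)\ge\td(K/\kk)-\rho=\td(K_0/\kk)\ge N .
\]
Since $\bar a_k=0$ for $k\notin\Phi$, the field $L$ is algebraic over the field generated by the $N+\ell$ elements listed in 3). Therefore $\td(L/\bar C)\le\ell$.

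For the opposite bound, take $\tau$ with $\DD\tau=1$. If $L$ has no such element, adjoin a transcendental one, which creates no new constants. Each generator of $\Lambda$ is a logarithmic derivative in $L$. For $\jj\bar\omega_i$ use $s_i$. For $k\in\Phi$, \eqref{eq:a} shows that the nonzero element $b_k=[\lambda^{-\nu(a_k)}a_k]$ satisfies $\DD b_k=-\bar d_kb_k$.

Each generator also has a primitive in $L(\tau)$. This is clear for $\bar d_k$. For $\bar\omega_i$, put
\[
\phi_i=\sum_{k\in I_i,\ \bar d_k\ne0}\frac{\bar a_k}{\bar d_k^{\,2}},\qquad \gamma_i=\sum_{k\in I_i,\ \bar d_k=0}\bar a_k .
\]
Then $\gamma_i\in C$ and $\DD(\bar\omega_i-\DD\phi_i)=\gamma_i$, so $\bar\omega_i\in\DD\phi_i+\gamma_i\tau+C$.

Ax's theorem applied to $\mathcal B_\Lambda$ now gives the first inequality in
\[
\ell\le\td(L(\tau)/C)-1\le\td(L/C)\le\td(L/\bar C)\le\ell .
\]
For $\ell=0$ that inequality holds because $\tau$ is transcendental over $C$. All these inequalities are thus equalities. It follows that $\tau\notin L$, $C=\bar C$, $\ell\le\rho$ and $\td(L/\kk)\ge N+\ell$. This proves 1)--3).

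For $k\notin\Phi$, statement 4) is part of 3). If $k\in\Phi\cap J$ and $\bar d_k=0$, then $\DD e_k=\bar a_k$ is a nonzero constant, contrary to 2). Finally, 2) gives $\gamma_i=0$, so by 3) the sum defining $\gamma_i$ is empty.
\end{proof}

In particular, $s$ and $e$ are algebraically independent over $\kk$ along every solution. By Lemma~\ref{le:zero}, we obtain a fact that will be used repeatedly:
\begin{itemize}
\item[$(*)$] a partial derivative of $F$, or a minor of $\partial F/\partial\delta$, that is not identically zero on $\mathcal N$ is a nonzero element of $A$.
\end{itemize}

\subsection{A Response That Cannot Be Algebraic}
Call machine $i$ \emph{excited} at $\nu$ if $I_i\cap\Phi\ne\emptyset$. In the limit system the phasor of an excited machine is an exponential of exponentials. We show that the response of a first-order filter to such a signal is never in $L$.

Suppose $i$ is excited. Differentiating a $\mathbb Q$-linear relation among the generators of $\Lambda$ gives a linear relation among the $\bar a_k$. By Lemma~\ref{le:rigid}, the coefficient of $\jj\bar\omega_i$ must vanish. So $\jj\bar\omega_i\in\mathcal B_\Lambda$, and the other generators lie in the span of the other basis elements. Hence
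\[
L_0=\kk\big(\mathcal B\setminus\{s_i,\jj\bar\omega_i\}\big)^{\alg}
\]
contains all $\bar a_k$, all $\bar d_k$, and $\bar\omega_l$ for $l\ne i$. It is stable under $\DD$ by \eqref{eq:limit}.

Let $U_i$ be the derivation of $L_0(s_i)^{\alg}$ that vanishes on $L_0$ and has $U_is_i=\jj s_i$. This field contains $A$, and $U_iF_k=\partial F_k/\partial\delta_i$ by implicit differentiation.

\begin{lemma}\label{le:response}
Let machine $i$ be excited, $\mu\in C\cap L_0$ and $R\in L_0(s_i)^{\alg}$. If
\begin{equation}\label{eq:filter}
(\DD+\mu)y=R+c
\end{equation}
for some $y\in L$ and $c\in C$, then $U_iR=0$.
\end{lemma}
\begin{proof}
Put $\beta=\bar\omega_i-\DD\phi_i$. It is a constant, and it is transcendental over $L_0$ because $\phi_i\in L_0$. Let $L_1=L_0(\beta)^{\alg}$.

We first claim that $\DD+\mu'+\jj r\bar\omega_i$ is injective on $L_1$ for every rational $r\ne0$ and every constant $\mu'\in L_1$. Choose $k\in I_i\cap\Phi$, and let $L_2$ be the algebraic closure of the field generated over $\kk$ by $\beta$ and $\mathcal B\setminus\{s_i,\jj\bar\omega_i,\bar a_k\}$. By \eqref{eq:limit}, $L_2$ is stable under $\DD$. Also $L_1=L_2(\bar a_k)^{\alg}$, with $\bar a_k$ transcendental over $L_2$. Expand elements of $L_1$ in decreasing fractional powers of $\bar a_k$. Since $\DD\bar a_k=-\bar d_k\bar a_k$ and $\bar d_k\in L_2$, the derivation does not raise the degree. A nonzero $\psi$ in the kernel would satisfy
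\[
\DD(\DD\psi/\psi)=-\jj r\sum_{l\in I_i}\bar a_l .
\]
The left side has degree at most zero and the right side has degree one. This proves the claim.

Now expand $y$, $R$ and $c$ as Puiseux series in $s_i$ over $L_1$, and denote the coefficients of $s_i^r$ by $y_r$, $R_r$ and $c_r$. Note that $R_r\in L_0$, and that $\DD$ acts on the coefficient of $s_i^r$ as $\DD+\jj r\bar\omega_i$. Fix $r\ne0$. The claim gives $c_r=0$, so \eqref{eq:filter} becomes
\begin{equation}\label{eq:coef}
(\DD+\mu+\jj r\DD\phi_i+\jj r\beta)\,y_r=R_r .
\end{equation}
Averaging $y_r$ over its conjugates, we may assume that $y_r\in L_0(\beta)$.

Suppose $y_r$, as a rational function of $\beta$, has a pole of order $\kappa\ge1$ at $\beta_0\in L_0$, with leading coefficient $\psi\in L_0$. The terms of order $\kappa+1$ in \eqref{eq:coef} give $\DD\beta_0=0$. The terms of order $\kappa$ then give
\[
\big(\DD+\mu+\jj r(\beta_0-\beta)+\jj r\bar\omega_i\big)\psi=0,
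\]
contrary to the claim. So $y_r$ is a polynomial in $\beta$. If it were nonzero, the left side of \eqref{eq:coef} would have positive degree in $\beta$. Hence $y_r=0$ and $R_r=0$. Thus $R\in L_0$, and $U_iR=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
If $k\notin\Phi$, then $\alpha_k=[a_k]$ is defined, and \eqref{eq:a} gives $(\DD+\bar d_k)\alpha_k=\DD F_k$. Equivalently,
\begin{equation}\label{eq:slave}
(\DD+\bar d_k)(F_k-\alpha_k)=\bar d_kF_k .
\end{equation}

\emph{Case 1: some machine is excited at some scaling valuation.} Fix such a valuation.

\emph{Step 1: $\Phi$ contains every index.} Let $i$ be excited and let $F_k$ depend on $\delta_i$. If $k\notin\Phi$, Lemma~\ref{le:response} applied to \eqref{eq:slave} gives $\bar d_k\,\partial F_k/\partial\delta_i=0$. This contradicts $(*)$, since $\bar d_k\neq0$. So $k\in\Phi$. By condition 2) of Assumption~\ref{as:1} every machine is excited, and then by condition 1) every $k$ is in $\Phi$. In particular all $\bar a_k$ are nonzero, and $\ell$ equals $n$ plus the dimension of the $\mathbb Q$-span of the $\bar d_k$.

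\emph{Step 2: the $\bar d_k$ are $\mathbb Q$-linearly independent.} Suppose $\sum\chi_k\bar d_k=0$ with integers $\chi_k$ not all zero. Let $w$ be the least $w_k$ with $\chi_k\ne0$, and consider the unit
\[
Y=\prod_k(\lambda^{w_k}a_k)^{\chi_k}\in\mathcal O .
\]
By \eqref{eq:a},
\begin{equation}\label{eq:Y}
\Delta Y/Y=\gamma+\lambda^wH,
\end{equation}
where $\gamma=-\sum\chi_k\lambda d_k\in\mathbf C$ has residue zero, $H\in\mathcal O$, and
\[
[H]=\sum_{k:\,w_k=w}\chi_k\,\frac{\DD F_k}{\bar a_k}.
\]
In particular $[Y]\in C$.

By Lemma~\ref{le:rigid}, we can choose the tuple $u$ in Lemma~\ref{le:val} to include elements of $\mathbf C$ whose residues form a transcendence basis of $C/\kk$. Then a Puiseux coefficient $Y_\sigma$ lies in $\mathbf C$ whenever its residue lies in $C$. Let $\sigma$ be the least exponent below $w$ with $[Y_\sigma]\notin C$, or put $\sigma=w$ if there is none. Then $\sigma>0$ and
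\[
Y=c+\lambda^\sigma y,\qquad c\in\mathbf C\cap\mathcal O,\quad [c]\neq0,\quad y\in\mathcal O .
\]
Divide \eqref{eq:Y} by $\lambda^\sigma$. This shows that $\lambda^{-\sigma}\gamma\in\mathcal O$, and taking residues gives
\[
\DD[y/c]=[\lambda^{-\sigma}\gamma]+[\lambda^{w-\sigma}H].
\]
If $\sigma<w$, then $[y/c]$ is nonconstant and has a constant derivative, contrary to Lemma~\ref{le:rigid}. So $\sigma=w$, and $[H]\in\DD L+C$.

Since $\DD(F_k/\bar a_k)=(\DD F_k+\bar d_kF_k)/\bar a_k$, it follows that
\[
R:=\sum_{k:\,w_k=w}\chi_k\bar d_k\,\frac{F_k}{\bar a_k}\in\DD L+C .
\]
Lemma~\ref{le:response} with $\mu=0$ gives, for every $i$,
\[
\sum_{k:\,w_k=w}\frac{\chi_k\bar d_k}{\bar a_k}\,\frac{\partial F_k}{\partial\delta_i}=0 .
\]
The $\bar a_k$ are algebraically independent over $A(\bar d)$ by Lemma~\ref{le:rigid}. Hence, for any $k$ with $w_k=w$ and $\chi_k\neq0$, all $\partial F_k/\partial\delta_i$ vanish in $A$. This contradicts $(*)$ and condition 1) of Assumption~\ref{as:1}.

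The two steps give $\rho\ge\ell=n+q$. By \eqref{eq:rho}, the functions $s,\xi$ are algebraically independent over $\cc$.

\emph{Case 2: no machine is excited at any scaling valuation.} Call $k$ \emph{quiet} if $k\notin\Phi$ for every scaling valuation. All $k\notin J$ are quiet.

Let $k$ be quiet. Then $a_k\in A^{\alg}$ by Lemma~\ref{le:val}. At any scaling valuation, \eqref{eq:slave} and \eqref{eq:chain} give
\[
\bar d_ka_k=\DD(F_k-a_k)\in A^{\alg}(\bar\omega,\bar a).
\]
By Lemma~\ref{le:rigid}, $\bar d_k$ is transcendental over this field. Hence $a_k=0$, and $\dot F_k=0$ by \eqref{eq:a}. Therefore, at every scaling valuation,
\[
\sum_{i=1}^n\frac{\partial F_k}{\partial\delta_i}\,\bar\omega_i+\sum_{l\in J\cap\Phi}\frac{\partial F_k}{\partial e_l}\,\bar a_l=0 .
\]
The $\bar a_l$ with $l\in\Phi$ are algebraically independent over $A(\bar\omega)$, so their coefficients vanish. By $(*)$, every $l\in J$ such that $F_k$ depends on $e_l$ is quiet.

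Condition 3) of Assumption~\ref{as:1} now shows that every index is quiet. Thus $\dot\xi=0$ and $\dot F=0$, whence $(\partial F/\partial\delta)\,\omega=0$. By condition 4) and $(*)$, the kernel of $\partial F/\partial\delta$ over $K$ is spanned by $(1,\dots,1)^T$ in the rotation-invariant case, and is zero otherwise. So the solution lies in $\mathcal E$. \hfill$\square$

\section{Finite Records and Regions of Attraction}
\subsection{Assessment from a Finite Record}
Theorem~\ref{th:detect} concerns a limit as $t\to\infty$. The next result applies to a record of any length. Write $\operatorname{osc}_Th$ for the maximum minus the minimum of $h(x(t))$ on $[0,T]$.

\begin{theorem}\label{th:window}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $h$ be a nonconstant measurement, $\mathcal K\subset\mathcal D$ compact and $T>0$. There are $c,\gamma>0$ such that every solution on $[0,T]$ with $x(0)\in\mathcal K$ satisfies
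\[
\Psi(x(0))\le c\,(\operatorname{osc}_Th)^\gamma ,
\]
where $\Psi$ is the mismatch defined in \eqref{eq:mis}.
\end{theorem}
\begin{proof}
Enlarge $\mathcal K$ to a compact semianalytic set. Choose $T_0\in(0,T]$ such that the flow $\varphi_t$ is defined near $\mathcal K$ for $0\le t\le T_0$. The function
\[
W(x)=\int_0^{T_0}\big(h(\varphi_t(x))-h(x)\big)^2dt
\]
is analytic near $\mathcal K$. By Theorem~\ref{th:main}, $W(x)=0$ implies $\Psi(x)=0$. For two analytic functions with this property, the {\L}ojasiewicz inequality \cite[Theorem 6.4]{bm} gives $\Psi\le c'W^{\gamma'}$ on $\mathcal K$ for some $c',\gamma'>0$. Finally, $W(x(0))\le T_0(\operatorname{osc}_Th)^2$.
\end{proof}

\subsection{Regions of Attraction Are Not Semialgebraic}
The second question of \cite{yang} concerns the $\eta$-region of attraction, the set of initial states from which an output $\eta$ tends to zero. Among solutions that stay in compact sets, Theorem~\ref{th:detect} shows that this region is the same for all nonzero measurements $\eta$ that vanish on $\mathcal E$. We now show that such regions have no exact algebraic description, except in trivial cases.

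\begin{theorem}\label{th:roa}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $\Omega\subset\mathcal D$ be a union of orbits such that $\Omega\setminus\mathcal E$ is neither empty nor all of $\mathcal D\setminus\mathcal E$. Then no nonzero measurement vanishes on the boundary of $\Omega$ in $\mathcal D$. In particular, $\Omega$ is not semialgebraic, and is not a sublevel set of a measurement or a connected component of one.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:finite}, $\mathcal E$ is finite or, in the rotation-invariant case, a finite union of circles. In that case Assumption~\ref{as:1} forces $n\ge2$. So $\mathcal E$ has codimension at least two, and $\mathcal D\setminus\mathcal E$ is connected. The boundary of $\Omega$ therefore contains a point outside $\mathcal E$. Being invariant, it contains the solution through that point. Theorem~\ref{th:main} and Lemma~\ref{le:zero} give the first assertion.

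The boundary of a semialgebraic set has dimension less than $n+q$, so a nonzero polynomial in $(\cos\delta,\sin\delta,\xi)$ vanishes on it. The boundary of a sublevel set of $\mathcal V$ at level $l$, or of a component of one, lies in $\{\mathcal V=l\}$.
\end{proof}

\begin{remark}
The theorem applies to the region of attraction of an asymptotically stable steady state as soon as one non-steady solution fails to converge to it. Estimates by polynomial Lyapunov functions, or by the Krasovskii-type functions used in \cite{yang}, are then necessarily strict subsets of that region. The theorem does not limit how closely they can approximate it.
\end{remark}

\subsection{From Small-Signal to Global Observability}
By the \emph{classical model} we mean \eqref{eq:sys} with $z$ absent, $J=\emptyset$, $I_i=\{i\}$ and $d_i>0$. Its solutions exist for all $t\in\rr$ and stay in compact sets for $t\ge0$. If it is rotation invariant, stability and linearization refer to the system modulo rotation.

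\begin{theorem}\label{th:observe}
Consider the classical model under Assumptions~\ref{as:1} and~\ref{as:2}. Let $h$ be a polynomial in $(\cos\delta,\sin\delta,\omega)$, invariant under rotation if the system is. Suppose there is an asymptotically stable steady state $x^*$ such that:
\begin{enumerate}
\item the linearization at $x^*$ is observable from $h$;
\item up to rotation, no other steady state has $h=h(x^*)$.
\end{enumerate}
Then every solution outside $\mathcal E$ is determined, up to rotation, by the values of $h$ on any open time interval.
\end{theorem}
\begin{proof}
Let $Q$ be the set of $x\in\mathcal D\setminus\mathcal E$ for which some $\tilde x$, different from $x$ up to rotation, has the same values of $h,\dot h,\ddot h,\dots$. By Hilbert's basis theorem finitely many of these equalities imply the rest, so $Q$ is semialgebraic. By analyticity the two records agree for all time, so $Q$ is a union of orbits.

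Suppose $Q\neq\emptyset$. Then $Q=\mathcal D\setminus\mathcal E$ by Theorem~\ref{th:roa}. Choose $x\in Q$ attracted to $x^*$, with partner $\tilde x$. Then $h(\tilde x(t))\to h(x^*)$, so Theorem~\ref{th:detect} and 2) show that $\tilde x(t)$ also converges to $x^*$. By 1), finitely many of $h,\dot h,\dots$ define an immersion at $x^*$ modulo rotation, and it is injective near $x^*$. Hence $x(t)$ and $\tilde x(t)$ agree up to rotation for large $t$, a contradiction.
\end{proof}

\section{Illustrative Examples}
\begin{example}[Lossy swing networks]\label{ex:swing}
For $n\ge2$ consider
\[
M_i\ddot\delta_i+D_i\dot\delta_i=P_i-\sum_{l\ne i}K_{il}\sin(\delta_i-\delta_l+\alpha_{il}),
\]
where $M_i,D_i>0$, $|\alpha_{il}|<\pi/2$, and the weights $K_{il}\ge0$ form a strongly connected graph. This is the classical model with $p_i=P_i/M_i$ and $d_i=D_i/M_i$. At $\delta=0$, the matrix $-\partial F/\partial\delta$ is a weighted Laplacian of the graph, so Assumption~\ref{as:1} holds. Compactness is automatic.

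Hence, for every such network, all inertias and almost all $(P,D)$, the following holds for \emph{every} initial state: if the speed of one machine converges, then all machines phase-lock. The same conclusion follows if the modulus of the Kuramoto order parameter converges. It also follows if the frequency of one bus phasor $v=\sum c_ls_l\not\equiv0$ converges to some $\omega_s$. For the last statement, apply Theorem~\ref{th:detect} to $\eta=\operatorname{Im}(v^*\dot v)-\omega_s|v|^2$, where $v^*$ is the complex conjugate. This $\eta$ equals $|v|^2$ when all speeds are $\omega_s+1$, so it is not identically zero.
\end{example}

\begin{example}[Voltage dynamics and controls]
The flux-decay machine of \cite[Example 2]{yang} adds to the swing equation
\[
T\dot E=-\frac{x_d}{x_d'}E+\frac{x_d-x_d'}{x_d'}V\cos(\delta-\theta)+E^f .
\]
This is a state in $J$ with $F=cV\cos(\delta-\theta)$, where
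\[
p=\frac{E^f}{T},\qquad d=\frac{x_d}{x_d'T},\qquad c=\frac{x_d-x_d'}{x_d'T}.
\]
The map $(T,x_d,E^f)\mapsto(c,d,p)$ is birational, and none of these parameters enters $g$. So, for any lines, loads and reactances $x_d',x_q$, Assumption~\ref{as:2} holds for almost all values of the machine data $M,D,P,T,x_d,E^f$.

With $x_q=x_d'$ and impedance loads, eliminating the buses gives the couplings of Example~\ref{ex:swing} with $K_{il}=E_iE_ly_{il}$, where $y_{il}$ is the modulus of the transfer admittance. The voltage equations contain the terms $E_ly_{il}\cos(\delta_i-\delta_l+\alpha_{il})$. Assumption~\ref{as:1} then holds under the same conditions on the graph and on $\alpha$. It can be certified at a point, so it persists on the corresponding branch when small saliency and small constant-power loads are added at buses with nonzero voltage. For larger changes it is checked on the Jacobian.

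A regulator $T_A\dot E^f=-E^f+K_A(V^{\rm ref}-V)$ fits \eqref{eq:sys} with the new state $E^f/T-\kappa$. Here $\kappa$ is any constant transcendental over the data, and it becomes the set point of the equation for $E$. A first-order governor makes the transfer function from electrical power to speed second order, and its two modes form the set $I_i$. The modes may be complex conjugate, as the proof of Theorem~\ref{th:main} never uses that they are real.
\end{example}

\begin{example}[Genericity is needed]
Connect three classical machines with unit internal voltages to one bus through lossless branches of susceptance $4,1,1$. The bus phasor is $v=(4s_1+s_2+s_3)/6$. This is an instance of Example~\ref{ex:swing}, so Assumption~\ref{as:1} holds. Let machines 2 and 3 have the same $M$ and $D$, and let $P_1=0$ and $P_2=-P_3=P>1$.

There are solutions with $\delta_1=0$ and $\delta_2=-\delta_3=\varphi$, where
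\[
v=\frac{2+\cos\varphi}{3},\qquad M\ddot\varphi+D\dot\varphi=P-v\sin\varphi\ge P-1 .
\]
Machines 2 and 3 slip poles forever. Yet $v$ is real and positive, so the bus frequency is exactly nominal at all times. Thus Theorem~\ref{th:detect} fails without Assumption~\ref{as:2}. By Theorem~\ref{th:main}, almost every perturbation of the powers and damping coefficients makes every non-steady motion visible in that frequency.
\end{example}

\section{Concluding Remarks}
For the model \eqref{eq:sys} with connected, full-rank coupling and generic set points and damping rates, synchronous steady states are the only solutions that satisfy an algebraic relation. On compact sets of regular states, one settled measurement therefore certifies that the whole system has settled, whatever the losses and wherever the sensor is placed.

The proof needs a free set point and damping rate for each non-angle state, and a coupling that is periodic in the angles. It does not cover limiters, damper windings without a set point, first-order angle dynamics, or the integral and angle-droop controllers in the 9-bus example of \cite{yang}. The constants in Theorem~\ref{th:window} are not explicit, and they cannot stay uniform near parameters that admit a hidden motion. Estimating them would turn the qualitative result into a rule for sensor placement.

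\begin{thebibliography}{99}
\bibitem{kundur} P. Kundur, \emph{Power System Stability and Control}. McGraw-Hill, 1994.
\bibitem{yang} P. Yang, F. Liu, T. Liu, and D. J. Hill, ``Augmented synchronization of power systems,'' arXiv:2106.13166, 2021.
\bibitem{yang26} P. Yang, L. Yang, and F. Liu, ``Decentralized and equilibrium-set-oriented stability analysis and control for power systems,'' arXiv:2609.00497, 2026.
\bibitem{bobtsov} A. Bobtsov, R. Ortega, N. Nikolaev, and J. Schiffer, ``A globally convergent state observer for multimachine power systems with lossy lines,'' arXiv:2005.01482, 2020.
\bibitem{takens} F. Takens, ``Detecting strange attractors in turbulence,'' in \emph{Dynamical Systems and Turbulence}, Lecture Notes in Math. 898. Springer, 1981, pp. 366--381.
\bibitem{aeyels} D. Aeyels, ``Generic observability of differentiable systems,'' \emph{SIAM J. Control Optim.}, vol. 19, pp. 595--603, 1981.
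\bibitem{joly} R. Joly, ``Observation and inverse problems in coupled cell networks,'' arXiv:1103.1720, 2011.
\bibitem{jouanolou} J.-P. Jouanolou, \emph{\'Equations de Pfaff alg\'ebriques}, Lecture Notes in Math. 708. Springer, 1979.
\bibitem{cp} S. C. Coutinho and J. V. Pereira, ``On the density of algebraic foliations without algebraic invariant sets,'' \emph{J. Reine Angew. Math.}, vol. 594, pp. 117--135, 2006.
\bibitem{jaoui} R. Jaoui, ``On the density of strongly minimal algebraic vector fields,'' arXiv:2301.06362, 2023.
\bibitem{poincare} H. Poincar\'e, \emph{Les m\'ethodes nouvelles de la m\'ecanique c\'eleste}, vol. 1. Gauthier-Villars, 1892.
\bibitem{hs} I. Swanson and C. Huneke, \emph{Integral Closure of Ideals, Rings, and Modules}. Cambridge Univ. Press, 2006.
\bibitem{ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol. 93, pp. 252--268, 1971.
\bibitem{rosenlicht} M. Rosenlicht, ``Integration in finite terms,'' \emph{Amer. Math. Monthly}, vol. 79, pp. 963--972, 1972.
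\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{bm} E. Bierstone and P. D. Milman, ``Semianalytic and subanalytic sets,'' \emph{Publ. Math. IH\'ES}, vol. 67, pp. 5--42, 1988.
\end{thebibliography}

\end{document}
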